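# Robust Feedback Optimization with Column-Wise Uncertainty: The Price of Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust feedback optimization treats a Frobenius-norm error in the sensitivity with a ridge controller, which is linear, and a column-wise error with a lasso controller, which is not. We ask how much closed-loop robustness a nonlinearity can buy. We consider stable linear plants with constant disturbances, unconstrained inputs, and a full-row-rank nominal sensitivity with $p$ outputs and $m=p+n$ inputs. The margin of a class of controllers is the error level up to which it can guarantee a lower steady-state cost than not acting. For Frobenius errors, ridge has the best possible margin. For column-wise errors, we determine the exact margins of linear time-invariant controllers and of all causal controllers, and attain the latter by soft thresholding the gradient. The worst-case ratio of these margins is $\sqrt{2\ln n}+o(1)$ when $p$ is free, and is of order $\sqrt{\min\{p,\ln(n+2)\}}$ in general. For diagonal positive definite input costs, a ridge controller tuned by a convex program matches the worst-case cost of a controller that knows the plant but faces errors $\sqrt{2\ln(174m)}$ times larger. This factor is optimal up to an additive $o(1)$.

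## I. Introduction

Large engineered systems often have more actuators than regulated outputs. In a distribution grid, for example, each inverter can influence its voltage through both active and reactive power. The effect of each actuator is known only approximately, so a controller must decide which ones to rely on.

Feedback optimization steers such systems by running a gradient method on measured outputs [2]. The only model it needs is the steady-state sensitivity. Chan et al. [1] protect the method against errors in this matrix through a min-max formulation. As in robust regression [3], a Frobenius bound on the error leads to a ridge term, and separate bounds on the columns lead to a lasso term.

This pairing comes from an open-loop problem. In closed loop it amounts to a structural choice, because the ridge controller is linear and the lasso controller is nonsmooth. *Does column-wise uncertainty actually require nonlinear feedback, and how much is lost without it?*

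Existing results do not settle this question. Robustness tests for feedback optimization [4] and integral control [5], [6] treat a prescribed controller structure. Nonlinear controllers offer no advantage in robust stabilization against unstructured dynamic uncertainty [7], while examples show that they can help against structured time-varying uncertainty [8], [9]. To our knowledge, the advantage has not been quantified for uncertain sensitivities.

In this paper, we show that the answer is governed by the number $n=m-p$ of spare actuators. In the setting of Section II, our contributions are as follows.

- We find the exact margins of linear time-invariant (LTI) controllers and of all causal controllers. Ridge with per-actuator weights is within a factor $\sqrt{\pi/2}$ of the former. Thresholding the gradient attains the latter, without identification.
- We determine the worst-case ratio of the two margins: exactly for fixed $p$, up to an additive $o(1)$ for large $n$ and free $p$, and up to constants for all $(p,n)$.
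- For diagonal positive definite input costs, we give a disturbance-independent rule for the ridge weights, with an asymptotically sharp cost guarantee.

The closest mathematical results are the bounds for semidefinite relaxations in [10], [11] and Maurey's extension theorem [12]. Here they give a ratio $O(\sqrt{\ln m})$. We replace $m$ by $n$, which can be arbitrarily smaller, and match the bound against all LTI controllers. The truncation argument that we use is familiar from proofs of Grothendieck's inequality, and related dimension-free estimates go back to Kisliakov and Pisier; see [13].

Section II formulates the problem. Section III characterizes the margins and presents the controller. Section IV compares linear and nonlinear feedback, Section V constructs the extremal plants, and Section VI concludes.

## II. Background and Problem Formulation

### A. Preliminaries

Consider the plant
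$$x_{k+1}=Ax_k+Bu_k+d_x,\qquad y_k=Cx_k+d_y,\tag{1}$$
with $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, constant disturbances, and $A$ Schur stable. Its steady-state output is $Hu+d$, where $H=C(I-A)^{-1}B$ and $d=C(I-A)^{-1}d_x+d_y$. The controller knows a nominal sensitivity $\hat H=[a_1,\dots,a_m]$, but neither $\Delta=H-\hat H$ nor $d$.

We use the objective and the column-wise uncertainty set of [1], with a positive definite output weight and positive column radii. After shifting the output and rescaling outputs and inputs, they become
$$\Phi(u)=u^\top Ru+\|Hu+d\|^2,\qquad \mathcal D_s=\{\Delta:\text{every column has norm at most }s\},$$
where $R\succeq0$ and $\|\cdot\|$ is the Euclidean norm. For every $v\in\mathbb R^m$,
$$\{\Delta v:\Delta\in\mathcal D_s\}=\{z:\|z\|\le s\|v\|_1\}.\tag{2}$$
Indeed, for $v\ne0$ the point $z$ is reached by $\Delta=z\operatorname{sgn}(v)^\top/\|v\|_1$.

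We assume that $\hat H$ has rank $p$, since otherwise some disturbances cannot be attenuated even nominally. We write $n=m-p$ and $\|K\|_{2\to1}=\max_{\|e\|=1}\|Ke\|_1$. The map $\operatorname{soft}_t(g)=\operatorname{sgn}(g)(|g|-t)_+$ acts entrywise.

The two controllers of [1] take the forms
$$u_{k+1}=u_k-\eta\big(W(Ru_k+\hat H^\top y_k)+\Lambda u_k\big),\tag{3}$$
$$u_{k+1}=\operatorname{soft}_{\eta\rho}\big(u_k-2\eta(Ru_k+\hat H^\top y_k)\big),\tag{4}$$
with $\eta>0$ and $\rho\in\mathbb R^m_{\ge0}$. In the *ridge controller* (3) we allow any nonnegative diagonal $W$ and $\Lambda$, so each actuator has its own step size and weight.

### B. Example: Three Actuators and Two Outputs

Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with zero sum. Take $R=0$, $d=a_1$, and $\Delta=0.8\,a_1[-1,1,1]\in\mathcal D_{0.8}$, and neglect the plant dynamics.

At $y=a_1$ the nominal gradient direction is $\hat H^\top a_1=(1,-\frac12,-\frac12)$. The error has reversed the effect of the last two actuators along $a_1$, and $H\hat H^\top a_1=-0.1a_1$. Hence the update $u_{k+1}=u_k-\eta\hat H^\top y_k$ diverges.

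Now threshold the gradient at $0.83\|y_k\|$. Only the first actuator moves. Its true column is $0.2a_1$, so the output decays for small $\eta$. We will see that this rule works on all of $\mathcal D_{0.8}$, where no LTI controller can guarantee any improvement over $u=0$.

### C. Problem Formulation

A *family of level $s$* is a compact set of stable triples $(A,B,C)$ of a common order with $H-\hat H\in\mathcal D_s$. A loop starts *from rest* if the controller state is zero and the plant is at its steady state for $u=0$.

A controller *succeeds* on a family if there is $\gamma<1$ with the following property. For every plant in the family and all constant disturbances, the input from rest converges to some $\bar u$ with
$$\Phi(\bar u)\le\gamma\,\Phi(0)=\gamma\|d\|^2.\tag{5}$$
The *margin* of a class of controllers is the supremum of all $s$ such that every family of level $s$ admits a successful controller in the class. LTI controllers may have any finite order.

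Requirement (5) is deliberately weak, which makes the impossibility results strong. Theorems 2 and 4 give stronger guarantees on the positive side.

## III. Robustness Margins

### A. Static Reformulations

Let $\mathcal X=\{X\in\mathbb R^{p\times p}:X\succeq0,\ \operatorname{tr}X=1\}$, and let $\mu$ range over probability vectors in $\mathbb R^m$. Define
$$s_{\rm all}=\min_{\|w\|=1}\|\hat H^\top w\|_\infty,\qquad \frac1{s_{\rm lin}}=\min_{\hat HK=I}\|K\|_{2\to1},$$
$$s_{\rm sdp}^2=\max_\mu\lambda_{\min}\Big(\sum_i\mu_ia_ia_i^\top\Big)=\min_{X\in\mathcal X}\max_i a_i^\top Xa_i.\tag{6}$$
The last equality is the minimax theorem. The number $s_{\rm all}$ is the inradius of $\operatorname{conv}\{\pm a_i\}$, known in compressed sensing through the $\ell_1$-quotient property [14]. Problem (6) is the semidefinite program of E-optimal experiment design.

**Theorem 1.** *Let $R\succeq0$.*

*(a) The margin of all causal controllers is $s_{\rm all}$.*

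*(b) The margin of LTI controllers is $s_{\rm lin}$.*

*(c) The margin $s_{\rm ridge}$ of the controllers (3) satisfies*
$$s_{\rm sdp}\le s_{\rm ridge}\le s_{\rm lin}\le\sqrt{\pi/2}\;s_{\rm sdp}.$$

*Proof.* (a) Let $w$ attain $s_{\rm all}$. Take $d=w$ and $\Delta=-ww^\top\hat H\in\mathcal D_{s_{\rm all}}$. Then $w^\top(Hu+d)=1$ for all $u$, so (5) fails. Theorem 2 below gives success for every $s<s_{\rm all}$.

(b) Suppose an LTI controller succeeds on the family $y_{k+1}=(\hat H+\Delta)u_k+d$, $\Delta\in\mathcal D_s$. With $u_{-1}=0$, put
$$e_k=y_k-\hat Hu_{k-1}=d+\Delta u_{k-1}.$$
The map from $e$ to $u$ is a finite-order LTI system that does not depend on $\Delta$. Its step responses converge, by the case $\Delta=0$. Its impulse response therefore tends to zero, and hence decays exponentially. Let $-K$ be its steady-state gain.

For every $\Delta$ and $d$, the limits satisfy
$$(I+\Delta K)\bar e=d,\qquad \bar y=(I-\hat HK)\bar e.$$
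Since $d$ is arbitrary, $I+\Delta K$ is invertible. By (5) and (2), every $e\ne0$ satisfies
$$\|(I-\hat HK)e\|<\min_{\Delta\in\mathcal D_s}\|(I+\Delta K)e\|=(\|e\|-s\|Ke\|_1)_+.$$
The right side is thus positive, and the triangle inequality gives $\|\hat HKe\|>s\|Ke\|_1$. So $\hat HK$ is invertible, and $K(\hat HK)^{-1}$ is a right inverse of $\hat H$ of norm less than $1/s$. Hence $s<s_{\rm lin}$.

Conversely, let $\hat HK=I$ and $b=s\|K\|_{2\to1}<1$. For small $\epsilon>0$, the feedback $u_k=-\epsilon Ky_k$ is stable on a given family of level $s$. Its steady state obeys
$$\|d\|\ge(1+\epsilon(1-b))\|\bar y\|,\qquad \Phi(\bar u)\le(1+O(\epsilon^2))\|\bar y\|^2,$$
which gives (5).

(c) Let $s<s_{\rm sdp}$ and $M=\operatorname{diag}(\mu)$, with $\mu$ optimal in (6). Take $\eta=1$, $\Lambda=I$, and $W=\epsilon M$. The loop is stable at $\epsilon=0$, and hence for small $\epsilon$ uniformly on the family. For $\|d\|=1$ we have $\bar u=-\epsilon M\hat H^\top d+O(\epsilon^2)$, so
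$$\Phi(\bar u)=1-2\epsilon\,d^\top HM\hat H^\top d+O(\epsilon^2).$$
Let $q=(\sum_i\mu_i(a_i^\top d)^2)^{1/2}\ge s_{\rm sdp}$. Cauchy–Schwarz gives $\|M\hat H^\top d\|_1\le q$. Therefore
$$d^\top HM\hat H^\top d\ge q^2-sq\ge s_{\rm sdp}(s_{\rm sdp}-s)>0.\tag{7}$$
This proves the first inequality. The second holds because (3) is LTI.

For the third, let $X$ be optimal in (6), and let $K$ be a right inverse with rows $k_i^\top$. By Lemma 1 in the Appendix,
$$1=\operatorname{tr}(X\hat HK)=\sum_ik_i^\top Xa_i\le s_{\rm sdp}\sum_i\|X^{1/2}k_i\|\le s_{\rm sdp}\sqrt{\pi/2}\,\|K\|_{2\to1}.\qquad\blacksquare$$

In the example, $s_{\rm all}=\sqrt3/2$ and $s_{\rm lin}=3/4$. To see the latter, note that $K=\frac23\hat H^\top$ has norm $4/3$. Since $\sum_ja_j=0$, every right inverse satisfies $3\|K\|_{2\to1}\ge\sum_{i,j}|k_i^\top a_j|\ge2\sum_ik_i^\top a_i=4$.

**Remark 1.** For the Frobenius set $\|\Delta\|_F\le s$, all three margins equal $\min_{\|w\|=1}\|\hat H^\top w\|$. The perturbation in (a) has Frobenius norm $\|\hat H^\top w\|$, and the first inequality in (7) holds with $M=I$ and $q=\|\hat H^\top d\|$. Nonlinear feedback therefore does not enlarge the margin for this set.

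Although (4) is nonlinear, a fixed weight does not take it past the linear margin.

**Proposition 1.** *Let $R+\hat H^\top\hat H\succ0$ and $s>s_{\rm lin}$. For every fixed $\rho$ there are $\Delta\in\mathcal D_s$ and $d$ such that every equilibrium of (1) and (4), if one exists, has $\|\bar y\|>\|d\|$.*

*Proof.* At an equilibrium, $|R\bar u+\hat H^\top\bar y|\le\rho/2$ entrywise. Put $K=(R+\hat H^\top\hat H)^{-1}\hat H^\top$ and $\bar e=d+\Delta\bar u$. Then $\bar u=-K\bar e+O(1)$, where $O(1)$ is bounded independently of $d$. Thus
$$(I+\Delta K)\bar e=d+O(1),\qquad \bar y=(I-\hat HK)\bar e+O(1).$$
If some $I+\Delta K$ is singular, a large $d$ orthogonal to its range admits no equilibrium.

Otherwise, (2) gives $s\|K\|_{2\to1}<1$. Since $\hat HK\succ0$ and $s>s_{\rm lin}$, some unit vector $e$ satisfies $\|\hat HKe\|<b$, where $b=s\|Ke\|_1<1$. Choose $\Delta$ with $\Delta Ke=-be$, and let $d=T(1-b)e$. Then $\bar e=Te+O(1)$, so for large $T$,
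$$\|\bar y\|\ge T(1-\|\hat HKe\|)-O(1)>\|d\|.\qquad\blacksquare$$

### B. Design of a Controller with the Optimal Margin

We move the $\ell_1$ penalty from the input to its increment, and scale it by the measured error:
$$u_{k+1}=u_k-\eta\operatorname{soft}_{\tau\|y_k\|}\big(Ru_k+\hat H^\top y_k\big).\tag{8}$$
For $\tau>s$, an actuator moves only if its entry of $Ru_k+H^\top y_k$ has the same sign for all admissible $H$. This is in the spirit of relative dead zones in adaptive control [15] and robust descent conditions in real-time optimization [16].

**Theorem 2.** *Fix $R\succeq0$, a family of level $s$, and $\tau>s$. There is $\eta^*>0$ such that, for every $\eta\in(0,\eta^*]$ and every plant in the family, the loop (1), (8) has the following properties.*

*(a) The state and the input converge from every initial condition.*

*(b) From rest, $\Phi(\bar u)\le\big(1-\eta(s_{\rm all}-\tau)_+^2\big)\|d\|^2$.*

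*(c) If $R=0$ and $\tau<s_{\rm all}$, then $y_k\to0$ exponentially from every initial condition.*

*Proof.* See Appendix B. ∎

Thus, for $R=0$ and $s_{\rm lin}<s<s_{\rm all}$, controller (8) removes the whole tracking error, while LTI controllers cannot guarantee to remove any fraction of it. Even beyond $s_{\rm all}$, controller (8) converges, and from rest it does no harm in steady state.

## IV. Performance Guarantee

Define the *price of linearity*
$$\Gamma(p,n)=\sup\big\{s_{\rm all}/s_{\rm lin}:\hat H\in\mathbb R^{p\times(p+n)}\text{ of rank }p\big\}.$$
Let $\beta_p=p\,\mathbb E|\omega_1|$, where $\omega$ is uniform on the unit sphere of $\mathbb R^p$. This is the projection constant of Euclidean space [17]. For instance, $\beta_2=4/\pi$ and $\beta_3=3/2$.

**Theorem 3.**

*(a) As $n\to\infty$,*
$$\sup_p\Gamma(p,n)=\sqrt{2\ln n}+o(1).$$
*The same upper bound holds for $s_{\rm all}/s_{\rm sdp}$.*

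*(b) For every $p$, $\sup_n\Gamma(p,n)=\beta_p$.*

*(c) We have $\Gamma(p,0)=1$. For all $p$ and $n$, the ratio $\Gamma(p,n)/\sqrt{\min\{p,\ln(n+2)\}}$ lies between two positive absolute constants.*

*Proof.* See Appendix C. ∎

The advantage of nonlinear feedback is therefore unbounded, but it requires redundancy. A plant with a bounded number of spare actuators has a bounded price, however large the plant is.

We next compare costs. Let
$$\gamma^\star(s)=\max_{\Delta\in\mathcal D_s,\ \|d\|=1}\ \min_u\Phi(u)$$
be the best ratio in (5) for a controller that is told $H$ and $d$. For $R=\operatorname{diag}(R_i)\succ0$ and $s>0$, consider the concave maximization
$$F=\max_{\alpha\in[0,1)^m}\ \lambda_{\min}\Big(\sum_i\frac{\alpha_i}{R_i}a_ia_i^\top\Big)-s^2\sum_i\frac{\alpha_i}{(1-\alpha_i)R_i}.\tag{9}$$
The maximum is attained because the penalty diverges as $\alpha_i\to1$. Taking $\alpha=0$ shows that $F\ge0$.

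**Theorem 4.** *Let $R\succ0$ be diagonal, $s>0$, and $\kappa=\sqrt{2\ln(174m)}$. Let $\alpha$ solve (9), and set $W=\operatorname{diag}(\alpha_i/R_i)$ and $\Lambda=\operatorname{diag}(1-\alpha_i)$. On every family of level $s$ and for all sufficiently small $\eta$, the loop (1), (3) is exponentially stable and*
$$\Phi(\bar u)\le\frac{\|d\|^2}{1+F}\le\gamma^\star(\kappa s)\|d\|^2.$$
*If LTI controllers can guarantee the ratio $\gamma^\star(\kappa_ms)$ for all $\hat H$ with $m$ columns and all $s$, then $\kappa_m\ge\sqrt{2\ln m}-o(1)$.*

*Proof.* See Appendix D. ∎

The weights derived in [1] depend on the robust optimizer, and hence on the unknown disturbance. Those given by (9) depend only on $\hat H$, $R$, and $s$.

## V. Case Study: Many Spare Actuators

The following plant attains the bound in Theorem 3(a). Each output has one dedicated actuator, and each spare actuator acts on all outputs with random signs. Random sign polytopes are known to contain large Euclidean balls intersected with a cube [18]. Here the dedicated actuators cover the remaining directions while adding almost nothing to the linear margin.

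**Proposition 2.** *Let $n$ be sufficiently large, $\theta=\sqrt{2\ln n-14\ln\ln n}$, and $p=\lceil\theta^{10}\rceil$. There are $\zeta_1,\dots,\zeta_n\in\{\pm1\}^p$ such that $\hat H=[\theta^3I_p,\zeta_1,\dots,\zeta_n]$ satisfies*
$$s_{\rm lin}\le1+2\theta^{-2},\qquad s_{\rm all}\ge\theta-2/\theta.$$

*Proof.* For any signs and any right inverse $K$, Lemma 1 and $\sqrt p\ge\theta^5$ give
$$p=\sum_ia_i^\top k_i\le\sum_i\|k_i\|_1+\theta^3\sum_i\|k_i\|\le p(1+2\theta^{-2})\|K\|_{2\to1}.$$
This is the first bound.

Call a unit vector $w$ *flat* if $\|w\|_\infty\le\theta^{-2}$. If $w$ is not flat, the dedicated actuators give $\|\hat H^\top w\|_\infty\ge\theta$. By the volume bound, the flat vectors have a net of radius $1/(\theta\sqrt p)$ consisting of at most $(1+2\theta\sqrt p)^p\le e^{\theta^{11}}$ flat vectors.

Draw the $\zeta_j$ independently and uniformly. By Lemma 3, the probability that a given net point has $\zeta_j^\top w<\theta-1/\theta$ for all $j$ is at most
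$$\exp(-cn\theta^{-1}e^{-\theta^2/2})=\exp(-c\theta^{-1}\ln^7n)\le e^{-c'\theta^{13}}.$$
By a union bound, some choice of signs avoids this event at every net point. Passing from the net to an arbitrary flat vector loses at most $1/\theta$, because $\|\zeta_j\|=\sqrt p$. ∎

## VI. Conclusion

Column-wise uncertainty can require nonlinear feedback, whereas Frobenius uncertainty has the same margin with or without it. Thresholding the gradient attains the optimal margin. Ridge feedback loses a factor of at most $\sqrt{2\ln n}+o(1)$, and no LTI design does better in the worst case. Our results do not cover input constraints, and the bound on linear feedback does not cover time-varying linear controllers. It also remains open whether $m$ can be replaced by $n$ in Theorem 4.

## Appendix

### A. Supporting Lemmas

The first lemma is standard. Its first bound is the little Grothendieck inequality [13].

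**Lemma 1.** *If $K\in\mathbb R^{m\times p}$ has rows $k_i^\top$ and $X\in\mathcal X$, then*
$$\sum_i\|X^{1/2}k_i\|\le\sqrt{\tfrac\pi2}\,\|K\|_{2\to1},\qquad \sum_i\|k_i\|\le\frac p{\beta_p}\|K\|_{2\to1},\qquad \sum_i\|k_i\|_1\le p\|K\|_{2\to1}.$$
*Moreover, $\sqrt{2p/\pi}\le\beta_p\le\sqrt p$.*

*Proof.* Apply $\sum_i\mathbb E|k_i^\top w|\le\|K\|_{2\to1}\mathbb E\|w\|$ with $w\sim N(0,X)$, with $w$ uniform on the sphere, and with $w$ a uniform coordinate vector. For $g\sim N(0,I_p)$ we have $\sqrt{2/\pi}=\mathbb E\|g\|\,\mathbb E|\omega_1|\le\sqrt p\,\mathbb E|\omega_1|$. Finally, $\mathbb E|\omega_1|\le(\mathbb E\omega_1^2)^{1/2}=p^{-1/2}$. ∎

The next lemma removes the dependence on $m$.

**Lemma 2.** *Let $t>0$ and $\delta=(2t^{-3}e^{-t^2/2})^{1/2}$. If $(1+\sqrt n)\delta<1$, then*
$$\frac{s_{\rm all}}{s_{\rm sdp}}\le\frac{t+\sqrt n\,\delta}{1-(1+\sqrt n)\delta}.$$

*Proof.* Scale $\hat H$ so that $s_{\rm sdp}=1$, and write $\|\cdot\|_{L_2}$ for the root mean square. Let $w\sim N(0,X)$ with $X$ optimal in (6). Then $\|w\|_{L_2}=1$, and each $a_i^\top w$ has variance at most one. Put $z=\operatorname{soft}_t(\hat H^\top w)$. Then
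$$\mathbb Ez_i^2\le\sqrt{2/\pi}\int_0^\infty x^2e^{-t^2/2-tx}\,dx\le\delta^2.$$

We show that $z$ is close to the range of $\hat H^\top$. By linear programming duality,
$$D:=\min_{w'}\|z-\hat H^\top w'\|_\infty=\max\{f^\top z:\hat Hf=0,\ \|f\|_1\le1\}.$$
The random variables $f^\top z$ with $\hat Hf=0$ form a subspace of $L_2$ of dimension at most $n$. Let $(\varphi_j)$ be an orthonormal basis of it. If also $\|f\|_1\le1$, then $\|f^\top z\|_{L_2}\le\delta$, and so $|f^\top z|\le\delta(\sum_j\varphi_j^2)^{1/2}$ almost surely. The maximum defining $D$ is attained at one of finitely many vertices. Hence $\|D\|_{L_2}\le\sqrt n\,\delta$.

Let $w'$ be the minimizer of least Euclidean norm. Since $\|\hat H^\top(w-w')\|_\infty\le t+D$,
$$\|w-w'\|_{L_2}\le(t+\sqrt n\,\delta)/s_{\rm all}.$$
Also, $|a_i^\top w'|\le|z_i|+D$, and $\sum_i\mu_ia_ia_i^\top\succeq I$ for the optimal $\mu$ in (6). Therefore
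$$\|w'\|_{L_2}\le\max_i\|a_i^\top w'\|_{L_2}\le(1+\sqrt n)\delta.$$
The claim follows from $1\le\|w-w'\|_{L_2}+\|w'\|_{L_2}$. ∎

The last lemma is a Cramér-type tail estimate.

**Lemma 3.** *Let $\zeta$ be uniform on $\{\pm1\}^p$, $\|w\|=1$, and $\|w\|_\infty\le\theta^{-2}$. If $\theta$ exceeds an absolute constant, then*
$$\mathbb P(\zeta^\top w\ge\theta-1/\theta)\ge c\,\theta^{-1}e^{-\theta^2/2}$$
*with an absolute constant $c>0$.*

*Proof.* Let $S=\zeta^\top w$, and let $\mathbb P_\theta$ have density $e^{\theta S}/Z$. Since $\sum_jw_j^4\le\theta^{-4}$,
$$\ln Z=\sum_j\ln\cosh(\theta w_j)\ge\theta^2/2-1/12.$$
Under $\mathbb P_\theta$ the signs remain independent. The mean of $S$ is $\nu=\sum_jw_j\tanh(\theta w_j)\in[\theta-1/\theta,\theta]$, and its variance lies in $[1-\theta^{-2},1]$. The centered summands are bounded by $2\theta^{-2}$, so the Berry–Esseen error is $O(\theta^{-2})$. Thus $\mathbb P_\theta(\nu\le S\le\nu+1/\theta)\ge c_0/\theta$ for an absolute $c_0>0$. Undoing the change of measure gives $\mathbb P(S\ge\nu)\ge Ze^{-\theta^2-1}c_0/\theta$. ∎

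### B. Proof of Theorem 2

Put $g_k=Ru_k+\hat H^\top y_k$ and $v_k=u_{k+1}-u_k$. Soft thresholding gives
$$g_k^\top v_k=-\|v_k\|^2/\eta-\tau\|y_k\|\|v_k\|_1,\qquad \|g_k\|_\infty\le\tau\|y_k\|+\|v_k\|/\eta.\tag{10}$$
Let $\xi_k=x_k-(I-A)^{-1}(Bu_k+d_x)$. Then
$$\xi_{k+1}=A\xi_k-(I-A)^{-1}Bv_k,\qquad y_k=Hu_k+d+C\xi_k.$$
Let $P-A^\top PA=I$ and $V_k=\Phi(u_k)+\xi_k^\top P\xi_k$. Expanding both terms yields
$$V_{k+1}-V_k\le2g_k^\top v_k+2y_k^\top\Delta v_k-\|\xi_k\|^2+c\big(\|\xi_k\|\|v_k\|+\|v_k\|^2\big).$$
By compactness, $c>0$ is uniform on the family, and it does not depend on $\eta$. Set $\eta^*=1/(c+c^2/2)$. By (2), (10), and Young's inequality,
$$V_k-V_{k+1}\ge\|v_k\|^2/\eta+\tfrac12\|\xi_k\|^2+2(\tau-s)\|y_k\|\|v_k\|_1.\tag{11}$$

(a) Since $R\succeq0$, $u^\top Ru$ is at most a constant times $\|Ru\|^2$. So (10) gives $\sqrt{V_k}\le c_1(\|y_k\|+\|v_k\|+\|\xi_k\|)$, with $c_1$ independent of $k$. Multiplying by $\|v_k\|$ and using (11),
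$$\sqrt{V_k}\,\|v_k\|\le c_2(V_k-V_{k+1})\le2c_2\sqrt{V_k}\big(\sqrt{V_k}-\sqrt{V_{k+1}}\big).$$
If $V_k=0$, then $v_k=0$ by (11). Hence $\sum_k\|v_k\|\le2c_2\sqrt{V_0}$, and $u_k$ converges. Also, (11) gives $\xi_k\to0$.

(b) Whenever $Ru_k=0$, we have $\|g_k\|_\infty\ge s_{\rm all}\|y_k\|$. Then (10) gives
$$\|v_k\|\ge\eta(s_{\rm all}-\tau)_+\|y_k\|.\tag{12}$$
From rest, $u_0=0$, $y_0=d$, and $V_0=\|d\|^2$. Since $\Phi(\bar u)\le V_1$, the claim follows from (11) and (12) at $k=0$.

(c) If $R=0$, then (12) holds for all $k$, and $V_k\le c_3(\|y_k\|^2+\|\xi_k\|^2)$. By (11), $V_k$ decays geometrically, and so does $y_k$. ∎

### C. Proof of Theorem 3

(a) Take $t=\sqrt{2\ln n}$ in Lemma 2, so that $\sqrt n\,\delta=\sqrt2\,t^{-3/2}$. With Theorem 1(c),
$$s_{\rm all}/s_{\rm lin}\le s_{\rm all}/s_{\rm sdp}\le t+O(t^{-1/2}).$$
Proposition 2 gives a ratio of at least $\theta-4/\theta=\sqrt{2\ln n}-o(1)$.

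(b) Since $s_{\rm all}$ is the inradius of $\operatorname{conv}\{\pm a_i\}$, each unit vector $\omega$ equals $\hat Hv$ for some $v$ with $\|v\|_1\le1/s_{\rm all}$. Let $v(\omega)$ be the one of least Euclidean norm. Then $K=p\,\mathbb E[v(\omega)\omega^\top]$ is a right inverse. For every unit vector $e$,
$$\|Ke\|_1\le p\,\mathbb E|\omega^\top e|/s_{\rm all}=\beta_p/s_{\rm all}.$$
Thus $\Gamma(p,n)\le\beta_p$.

Conversely, let the columns form an $\epsilon$-net of the unit sphere. Then $s_{\rm all}\ge1-\epsilon$. Every right inverse satisfies $p=\sum_ia_i^\top k_i\le\sum_i\|k_i\|$, so Lemma 1 gives $s_{\rm lin}\le1/\beta_p$.

(c) For $n=0$, duality gives $\|\hat H^{-1}\|_{2\to1}=1/s_{\rm all}$.

For the upper bound, take $t=2+\sqrt{2\ln(n+2)}$ in Lemma 2. Then $(1+\sqrt n)\delta\le1/2$. Together with (b), this gives $\Gamma(p,n)\le\min\{\sqrt p,\,2t+1\}$.

For the lower bound, $\Gamma\ge1$ settles $n<5$. Otherwise, let $q=\min\{p,\lfloor\log_5n\rfloor\}$. The unit sphere of $\mathbb R^q$ has a $\frac12$-net with at most $5^q\le n$ points. Repeat points to obtain a matrix $\hat H_0$ with $q+n$ columns, and put $\hat H=\operatorname{diag}(\hat H_0,\sqrt p\,I_{p-q})$. Then $s_{\rm all}\ge1/4$. The upper left block of any right inverse of $\hat H$ is a right inverse of $\hat H_0$ of no larger norm. So $s_{\rm lin}\le1/\beta_q$ as in (b), and $\Gamma(p,n)\ge\frac14\sqrt{2q/\pi}$. ∎

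### D. Proof of Theorem 4

*Cost.* The controller is $u_{k+1}=u_k-\eta(u_k+W\hat H^\top y_k)$. At an equilibrium, $u=-W\hat H^\top y$ and $d=(I+HW\hat H^\top)y$. Take any unit vector $y$, define $u$ and $d$ by these relations, and put $b_i=|a_i^\top y|$. Then
$$\Phi(u)=1+\sum_i\frac{\alpha_i^2b_i^2}{R_i},\qquad y^\top d\ge1+\sum_i\frac{\alpha_i(b_i^2-sb_i)}{R_i}.$$
Using $2sb_i\le(1-\alpha_i)b_i^2+s^2/(1-\alpha_i)$, we obtain
$$2y^\top d-\Phi(u)\ge1+\sum_i\frac{\alpha_i}{R_i}\Big(b_i^2-\frac{s^2}{1-\alpha_i}\Big)\ge1+F.\tag{13}$$
Hence $\|d\|\ge\sqrt{(1+F)\Phi(u)}$. By homogeneity, this is the first cost bound.

*Stability.* By (13), $I+HW\hat H^\top$ has a positive definite symmetric part. So the eigenvalues of $N=I+W\hat H^\top H$ have positive real parts, and $N^\top S+SN=I$ has a solution $S\succ0$.

Set the disturbances to zero and take $\xi$ and $P$ from Appendix B. The input increment is $-\eta(Nu+W\hat H^\top C\xi)$. For $\eta\le1$, the increment of $u^\top Su+\xi^\top P\xi$ is at most
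$$-\eta\|u\|^2-\|\xi\|^2+c\eta\big(\|u\|\|\xi\|+\|\xi\|^2\big)+c\eta^2\|u\|^2,$$
with $c$ uniform on the family. This is negative definite for small $\eta$.

*Comparison with $\gamma^\star$.* In (9), write the least eigenvalue as a minimum over $\mathcal X$, apply Sion's minimax theorem, and maximize over each $\alpha_i$. This gives
$$F=\min_{X\in\mathcal X}\sum_i\frac{(\sigma_i-s)_+^2}{R_i},\qquad \sigma_i=(a_i^\top Xa_i)^{1/2}.$$

We round a minimizer as in [10], [11]. Write $X=\sum_j\lambda_jf_jf_j^\top$ with orthonormal $f_j$, and let $w=\sum_j\chi_j\sqrt{\lambda_j}f_j$ with independent uniform signs $\chi_j$. Then $\|w\|=1$, and
$$\psi(w)=\sum_{i:\,\sigma_i>s}(1-s/\sigma_i)^2(a_i^\top w)^2/R_i$$
has mean $F$. By [11, Lemma 4.1], any real coefficients $t_{jl}$ satisfy $\mathbb P(\sum_{j<l}t_{jl}\chi_j\chi_l\le0)>1/87$. Hence $\mathbb P(\psi(w)\le F)>1/87$. By Hoeffding's inequality, the probability that $|a_i^\top w|>\kappa\sigma_i$ for some $i$ is at most $2me^{-\kappa^2/2}=1/87$.

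So some unit vector $w$ has $\psi(w)\le F$ and $|a_i^\top w|\le\kappa\sigma_i$ for all $i$. Put $h=\operatorname{soft}_{\kappa s}(\hat H^\top w)$. Then $h_i=0$ if $\sigma_i\le s$, and $|h_i|\le(1-s/\sigma_i)|a_i^\top w|$ otherwise. Thus $h^\top R^{-1}h\le F$.

Take $d=w$ and $\Delta=w(h-\hat H^\top w)^\top\in\mathcal D_{\kappa s}$, so that $H^\top w=h$. For every $u$, Cauchy–Schwarz gives
$$1=w^\top(Hu+d)-h^\top u\le\sqrt{(1+F)\Phi(u)}.$$
Therefore $\gamma^\star(\kappa s)\ge1/(1+F)$.

*Sharpness.* Apply Proposition 2 with $n=\lfloor m/2\rfloor$, and add zero columns to reach $m$. This changes neither margin, so $s_{\rm all}/s_{\rm lin}\ge\sqrt{2\ln m}-o(1)$. If $\kappa_m<s_{\rm all}/s_{\rm lin}$, choose $s>s_{\rm lin}$ with $\kappa_ms<s_{\rm all}$. Then $\gamma^\star(\kappa_ms)<1$ by Theorem 1(a). By Theorem 1(b), LTI controllers cannot guarantee any ratio below one at level $s$. ∎
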